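# Beyond Divisible Coalitions: Exponentially Small Exploitation Risk of Voluntary Federations in Large Two-Action Symmetric Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed-motive games, a voluntary federation must withstand groups that opt out and collude. We measure its exploitation risk by the amount by which $r$ outsiders can raise their mean payoff above that of all $N$ agents. We study symmetric games with payoffs in $[0,1]$, in which the federation commits to a lottery whose draw is hidden. Let $M=N/r$, with fractional part $\{M\}$. The classical copying argument gives zero risk when $M$ is an integer, and at most $\{M\}/M$ otherwise. We prove that with two actions the risk is at most $1/N+Ce^{-cM}$, without any continuity assumption on payoffs. In the worst case, a term of order $1/N$ is necessary whenever $r\nmid N$, and the exponent has the right order whenever $\{M\}$ is bounded away from zero. For each fixed number of actions we prove a bound $\mathcal O(1/N+e^{-c\sqrt M})$. With unrestricted action sets, the worst-case risk is exactly $\{M\}/M$. The upper bounds persist in the long-run average under free entry and exit, even if the federation observes actions but no rewards.

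## Introduction

In mixed-motive games, the behavior that is best for a population often rewards those who abstain from it. For instance, when most boats in a fishery agree to limit their catch, a fleet outside the agreement can harvest the recovered stock. Dong et al. (2025) address this tension through a Flexible-Participation Federation (FPF) and a Local Multi-Federation (LMF), which agents join voluntarily. They prove convergence and consensus, and observe experimentally that agents who opt out earn less. They leave two problems for future work: measuring the exploitation risk of participants, and allowing free entry and exit.

Both lead to one question: *how much can a colluding group gain by opting out, when the federation responds as well as possible?*

For symmetric games, the known answer rests on divisibility. If $r$ divides $N$, the participants can split into blocks of size $r$ that each imitate the outsiders (Monderer and Tennenholtz 2009). Otherwise some participants are left over, and the argument loses up to $r/N$. These participants cannot be ignored, since in a threshold game a single action may change every payoff.

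In this paper, we show that the leftover participants can effectively imitate a fraction of the coalition, provided that the number of actions is fixed. All results concern symmetric games with payoffs in $[0,1]$ and a federation that can commit. Our contributions are as follows:

- With two actions and a hidden joint lottery, the risk is at most $1/N+Ce^{-cM}$, and neither term can be dropped. Hence groups of up to order $N/\log N$ agents gain only $\mathcal O(1/N)$ per member, and this range is optimal in order.
- For each fixed number of actions, the risk is $\mathcal O(1/N+e^{-c\sqrt M})$. In contrast, its supremum over all action sets is exactly $\{M\}/M$. Participants who randomize independently with known probabilities can face a risk near $1/2$.
- A standard online reduction attains these upper bounds in the long-run average under arbitrary entry and exit, using observed actions only.

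## Related Work

**Federations and Mediators.** Dong et al. (2024) balance egoism, utilitarianism and egalitarianism through a mandatory federation, which Dong et al. (2025) make voluntary. Ivanov, Zisman, and Chernyshev (2023) train mediators to which agents may delegate. The closest theorem is due to Monderer and Tennenholtz (2009). It gives, in every symmetric game, a welfare-optimal mediated equilibrium that resists coalitions of size at most $k$, provided that $k!$ divides $N$. Their copying argument also yields the upper bound in our Theorem 3. We know of no better earlier bound for arbitrary payoffs, even with two actions.

**Equal Shares and Imitation.** Ge et al. (2024) study when one agent can secure an equal share against many opponents. Feldman, Kalai, and Tennenholtz (2010) and Ablin and Cohen (2025) match a single opponent without observing payoffs. Algorithm 1 uses the surrogate-payoff method of the latter paper. Our contribution is the bound on the value that this method approaches.

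**Convolution Powers.** Our problem amounts to choosing independent noise $z$ that makes $\mathbb E[h\mid h+z]$ nearly linear. Exact linearity corresponds to the law of $z$ being a convolution power of the law of $h$, and fractional powers need not exist (Akyol, Viswanatha, and Rose 2012; Akyol, Rose, and Başar 2015). We need an approximation that is uniform over all laws of $h$. The proofs borrow saddle-point estimates (Daniels 1954), outlier removal (Dunagan and Vempala 2004), and the device of splitting off a concentrated part of a law (Arak and Zaitsev 1988). The new step is a recursion across scales.

## Preliminary

### Problem Formulation

There are $N$ agents and $A\ge2$ actions. Of these agents, $r$ are *outsiders*, where $1\le r<N$, and the rest are *participants*. We write $M=N/r$.

**Assumption 1** (Symmetry). *An agent taking action $a$ receives $u(a,\mathbf n)\in[0,1]$, where $\mathbf n$ is the histogram of all $N$ actions.*

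**Assumption 2** (Delegation). *After seeing who has opted out, the federation commits to a lottery $\nu$ over histograms for the participants. It deals the drawn actions to them in uniformly random order.*

**Assumption 3** (Hidden draw). *The outsiders know $u$ and $\nu$ and may correlate their actions, but they do not see the draw before acting.*

An action may stand for a policy used throughout an episode. The case $A=2$ is the cooperate/defect model behind the Schelling diagrams of sequential social dilemmas (Hughes et al. 2018).

### Exploitation Risk

If the outsiders' histogram is $\mathbf k$, their advantage over the population is

$$\mathrm{Adv}=\sum_a\Big(\frac{k_a}{r}-\frac{n_a}{N}\Big)u(a,\mathbf n).\tag{1}$$

Their advantage over the participants is $N/(N-r)$ times this quantity. The **exploitation risk** is

$$\rho(u,r)=\min_\nu\max_{\mathbf k}\mathbb E[\mathrm{Adv}],\qquad \rho_A(N,r)=\max_u\rho(u,r).\tag{2}$$

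Let $W^*$ be the largest achievable mean payoff. Under full participation, dealing an optimal histogram gives every agent expected payoff $W^*$. This outcome is utilitarian and, in expectation, egalitarian. The risk measures its compatibility with egoism.

**Proposition 1.** *If the federation uses a minimizer in Eq. (2), any group that withdraws $r$ of its members has expected mean payoff at most $W^*+\rho_A(N,r)$. Conversely, in some $A$-action game, $r$ outsiders secure $W^*+\rho_A(N,r)/2$ against every lottery.*

*Proof.* The group's expected mean payoff is a convex combination of those of the outsiders and of the population. The latter is at most $W^*$. For the converse, replace a maximizing $u$ by $(1+u-\bar u)/2$, where $\bar u(\mathbf n)$ is the population mean. This halves $\mathrm{Adv}$ and makes the mean payoff constant. ∎

## Flexible-Participation Federation

This section considers one global federation that agents may enter or leave in every round. The minimizer in Eq. (2) solves a linear program whose size is polynomial in $N$ for fixed $A$. When rewards are private, Algorithm 1 solves this program for a surrogate payoff table with $D=A\binom{N+A-1}{A-1}$ entries.

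**Algorithm 1: Federation with Free Entry and Exit**

Initialize $\hat u=0$. In each round $t\le T$ with $0<r_t<N$ outsiders:

1. Play a lottery attaining $\rho(\hat u,r_t)$.
2. Observe the actions. They determine the linear function $\mathrm{Adv}_t$ of the payoff table in Eq. (1).
3. Add $\sqrt{D/(2T)}\,\nabla\mathrm{Adv}_t$ to $\hat u$, and clip each entry to $[0,1]$.

Rounds with full participation may use any cooperative learner.

### Theoretical Analysis

**Theorem 1.** *Under Assumptions 1–3, there are absolute constants $c,C>0$ such that*

$$\rho_2(N,r)\le\frac1N+Ce^{-cM}.$$

*If $r\nmid N$, then*

$$\rho_2(N,r)\ge\max\Big\{\frac1{3N},\ \frac{\{M\}}{4M}\,2^{-M}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3, for every $A$ there are $c_A,C_A>0$ such that*

$$\rho_A(N,r)\le\frac{A-1}{N}+C_Ae^{-c_A\sqrt M}.$$

The proofs are given in Appendices 1–5. The federation would like to draw from the $(M-1)$-th convolution power of the outsiders' law. We build a signed version of this power by Fourier inversion, cutting off at a frequency where the characteristic function is bounded away from one in modulus. If the law has a single scale, the result is positive up to an exponentially small error. Isolating one scale proves Theorem 2. For Theorem 1, we show that the error at each scale is damped by the coarser ones, so the gains from all scales multiply.

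Theorem 1 gives $\rho_2=\mathcal O(1/N)$ for all $r\le c'N/\log N$. The *total* gain of such a group therefore tends to zero. The range has optimal order: taking $M\approx\frac12\log_2N$ with $\{M\}\ge1/4$ gives $\rho_2\ge N^{-1/2-o(1)}$.

**Corollary 1.** *Under Assumptions 1–3, for every game $u$ and all adaptive choices of entry, exit and outsider actions, Algorithm 1 satisfies*

$$\mathbb E\sum_t\mathrm{Adv}_t(u)\le\mathbb E\sum_t\rho_A(N,r_t)+\sqrt{2DT},$$

*where the sums run over the rounds with $0<r_t<N$.*

*Proof.* The gradients have norm at most $\sqrt2$, and $[0,1]^D$ has diameter $\sqrt D$. The regret bound for online gradient ascent (Zinkevich 2003) gives $\sum_t\mathrm{Adv}_t(u)\le\sum_t\mathrm{Adv}_t(\hat u_t)+\sqrt{2DT}$. Given the past and $r_t$, the mean of $\mathrm{Adv}_t(\hat u_t)$ is at most $\rho(\hat u_t,r_t)\le\rho_A(N,r_t)$. ∎

## Local Multi-Federation

This section considers two simpler responses. In the first, the participants form disjoint local federations of size $r$, each imitating the outsiders. In the second, they act independently, as when each samples from a common consensus policy.

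### Theoretical Analysis

**Theorem 3.** *Under Assumptions 1–3, $\ \{M\}/M-N/A\le\rho_A(N,r)\le\{M\}/M$. In particular, $\sup_A\rho_A(N,r)=\{M\}/M$.*

**Proposition 2.** *Let $r\ge4N^{2/3}$. There is a two-action symmetric game in which, whenever the participants act independently with probabilities known to the outsiders, the outsiders can obtain $\mathbb E[\mathrm{Adv}]\ge\frac12(1-1/M)-\mathcal O(MN^{-1/3})$.*

The proofs are given in Appendix 5. Thus both the bound on the number of actions and the hidden joint lottery are needed for Theorems 1 and 2.

## Conclusion

In two-action symmetric games, a federation with a committed hidden lottery has exploitation risk at most $1/N$ plus a term exponentially small in $N/r$. For any fixed number of actions we obtain a stretched exponential. Whether the exponential rate extends to $A\ge3$ remains open.

The constants are not optimized, so Theorem 3 gives the better bound for moderate $M$. The lottery may also be costly to the participants, which is why we assume commitment.

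## Appendix 1: Reduction and Basic Tools

The constants $c,C>0$ may change between occurrences. They depend only on the dimension $d=A-1$.

Let $\mu$ be a law on a compact convex set $K\subset\mathbb R^d$, and let $\alpha>0$. For Borel $f:\mathbb R^d\to\mathbb R^d$, define

$$F(z)=\mathbb E_{h\sim\mu}\big[(\alpha h-z)\cdot f(h+z)\big],\qquad V_K(\mu,\alpha)=\sup_{|f|\le1}\ \inf_{z\in\alpha K}F(z).$$

We may take $f=0$ outside $(\alpha+1)K$. Since $0\le V_K\le\alpha\operatorname{diam}K$, it suffices to prove upper bounds for large $\alpha$. Shrinking $K$ around the support of $\mu$ cannot decrease $V_K$. Translations preserve $V_K$, and an invertible linear map multiplies it by at most its operator norm.

**Lemma 1.** *With $\Delta=\{x\in\mathbb R^d:x\ge0,\ \sum_a x_a\le1\}$, we have $\rho_A(N,r)\le d/N+\sqrt d\,\sup_\mu V_\Delta(\mu,M-1)$.*

*Proof.* Put $\alpha=M-1$. Divide the histograms of the outsiders and the participants by $r$, and drop the last coordinate. This gives lattice points $h\in\Delta$ and $z\in\alpha\Delta$. With $f_a=u(a,\cdot)-u(A,\cdot)$, Eq. (1) becomes

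$$M\cdot\mathrm{Adv}=(\alpha h-z)\cdot f(h+z).\tag{3}$$

By the minimax theorem, $M\rho(u,r)=\max_\mu\min_zF(z)$, with $\mu$ and $z$ on the lattice. Extend $f$ by $f(y)=f(\lfloor ry\rfloor/r)$, coordinatewise. For any $z\in\alpha\Delta$, the point $z'=\lfloor rz\rfloor/r$ is feasible and $f(h+z')=f(h+z)$. Hence $|F(z')-F(z)|\le d/r$. Finally, $|f|\le\sqrt d$. ∎

The next lemma lets us pass to any constant fraction of $\mu$.

**Lemma 2.** *Let $\operatorname{diam}K\le2$, and let $\mu\ge q\mu_1$ for a law $\mu_1$, where $0<q<1$ and $q\alpha\ge8$. Choose $\beta\in(q\alpha/2-1,q\alpha/2]$ such that $n=\alpha-\beta$ is an integer. Then*

$$V_K(\mu,\alpha)\le V_K(\mu_1,\beta)+C\alpha(3/4)^{q\alpha/4}.$$

*Proof.* Write $\mu=q\mu_1+(1-q)\mu_2$, so that $h$ has type 1 or 2. Draw $k\in\{0,\dots,n\}$ with probability proportional to $v_k=\binom\alpha k(1-q)^kq^{\alpha-k}$. Let $S$ be a sum of $k$ independent samples from $\mu_2$ and $n-k$ from $\mu_1$. If $z\in\beta K$, then $z+S\in\alpha K$. With $H=h+S+z$,

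$$\mathbb EF(z+S)=\mathbb E\big[((\alpha+1)h-H)\cdot f(H)\big].$$

Let $j$ count the type-2 terms among the $n+1$ summands of $h+S$. Given $j\le n$, the probability that $h$ has type 2 is $\binom\alpha{j-1}/\binom{\alpha+1}j=j/(\alpha+1)$.

Summands of the same type are exchangeable. Therefore the type-2 terms cancel, and the type-1 terms have net coefficient $(\alpha+1-j)-(n+1-j)=\beta$. The conditional expectation given $j$ is thus

$$\mathbb E[(\beta Y-z)\cdot f(Y+z+R_j)],$$

where $Y\sim\mu_1$ is independent of the sum $R_j$ of the other $n$ summands. Apply the definition of $V_K(\mu_1,\beta)$ to $y\mapsto\sum_{j\le n}\mathbb P(j)\,\mathbb Ef(y+R_j)$.

The remaining event $j=n+1$ contributes at most $2\alpha v_n/\sum_kv_k$. We have $v_{k+1}/v_k\le3/4$ for $k\ge(1-3q/4)\alpha$, and $n\ge(1-q/2)\alpha$. This gives the error term. ∎

We use two analytic facts. Write $\varphi(\zeta)=\mathbb Ee^{\zeta\cdot h}$ and $\ell=\log\varphi$.

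First, let $g(z)=\int m(t)\varphi(\mathrm it)^\alpha e^{-\mathrm it\cdot z}dt$, where the integral is over a ball on which $\operatorname{Re}\varphi(\mathrm it)>0$. The substitution $y=h+z$ gives

$$\int Fg=\int f(y)\cdot\int m(t)\,\nabla_\zeta\big[\varphi(\zeta)^{\alpha+1}e^{-\zeta\cdot y}\big]_{\zeta=\mathrm it}\,dt\,dy.\tag{4}$$

Second, there is an absolute $\delta\in(0,1/100]$ with the following property. For laws on the unit ball and real $|\theta|,|t|\le4\delta$,

$$\ell(\theta+\mathrm it)-\ell(\theta)-\mathrm it\cdot\nabla\ell(\theta)=-\tfrac12t^\top\nabla^2\ell(\theta)\,t\,\big(1+\mathcal O(|t|)\big),\tag{5}$$

and the $\mathcal O$ term has modulus at most $1/2$. Indeed, under the law tilted by $e^{\theta\cdot h}$, the centered variable $Y=t\cdot(h-\nabla\ell(\theta))$ satisfies $\mathbb E|Y|^3\le2|t|\,\mathbb EY^2$, so Taylor expansion applies.

Substituting $(\beta\nabla^2\ell(\theta))^{1/2}t$ and using dominated convergence gives, for $\delta\le R\le4\delta$,

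$$\int_{|t|\le R}e^{\beta[\ell(\theta+\mathrm it)-\ell(\theta)-\mathrm it\cdot\nabla\ell(\theta)]}dt=\frac{(2\pi)^{d/2}+o(1)}{\det(\beta\nabla^2\ell(\theta))^{1/2}}.\tag{6}$$

The $o(1)$ tends to zero uniformly as the least eigenvalue of $\beta\nabla^2\ell(\theta)$ tends to infinity.

## Appendix 2: Proof of Theorem 2

**Lemma 3.** *Suppose that $K$ lies in the unit ball, $\operatorname{Cov}(\mu)\succeq pI$, and $p\alpha$ exceeds a large enough constant. Then $V_K(\mu,\alpha)\le\alpha^Ce^{-cp\alpha}$.*

*Proof.* For real $|\theta|\le\delta$, tilting changes the density by a factor of at most two, so $pI/2\preceq\nabla^2\ell(\theta)\preceq I$. Put

$$\Phi_x(\zeta)=\alpha\ell(\zeta)-\zeta\cdot x,\qquad g_\theta(x)=\int_{|t|\le\delta}e^{\Phi_x(\theta+\mathrm it)}dt,\qquad\epsilon=Ce^{-cp\alpha}.$$

Given $x$, let $\theta$ minimize $\Phi_x$ on the real ball of radius $\delta$. By convexity, $\Phi_x\le0$ on the segment $[0,\theta]$. The divergence theorem expresses $\frac d{ds}g_{s\theta}(x)$ as an integral over $|t|=\delta$. Eq. (5) then gives $|g_0(x)-g_\theta(x)|\le\epsilon$. There are two cases.

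- If $|\theta|=\delta$, strong convexity gives $\Phi_x(\theta)\le-p\alpha\delta^2/4$. Hence $|g_\theta(x)|\le\epsilon$.
- If $|\theta|<\delta$, then $x=\alpha\nabla\ell(\theta)\in\alpha K$. Eq. (6) gives $g_\theta(x)\ge e^{\Phi_x(\theta)}\alpha^{-d/2}$.

Thus $g_0\ge-2\epsilon$ everywhere, and $|g_0|\le2\epsilon$ outside $\alpha K$. If $|x-\alpha\mathbb Eh|\le1$, Jensen's inequality gives $\Phi_x(\theta)\ge-1$. The second case then holds, and $g_0(x)\ge\alpha^{-d/2}/3-\epsilon$.

Suppose $v=\inf_{\alpha K}F>0$. Since $|F|\le C\alpha$ and $F$ vanishes for $|z|>\alpha+2$,

$$\int Fg_0\ge cv\alpha^{-d/2}-C\alpha^{d+1}\epsilon.$$

On the other hand, Eq. (4), the divergence theorem and Eq. (5) give $\int Fg_0\le C\alpha^d\epsilon$. ∎

*Proof of Theorem 2.* By Lemma 1, it suffices to show $V_\Delta(\mu,\alpha)\le Ce^{-c\sqrt\alpha}$.

Some action has share at least $1/A$ with probability at least $1/A$. Relabel it as the dropped coordinate. By Lemma 2, at the cost of a constant factor in $\alpha$, we may assume $\sum_{a\le d}h_a\le1-1/A$.

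Let $\eta=e^{-\sqrt\alpha}$, and let $\xi$ be uniform on $[0,\eta]^d$ and independent of $h$. The law $\tilde\mu$ of $h+\xi$ has density at most $\eta^{-d}$. It is supported on $K_0=(1-\frac1{2A})\Delta$. For $z\in\alpha K_0$ we have $z+\xi\in\alpha\Delta$, and the function $\tilde F$ associated with $\tilde\mu$ satisfies $\tilde F(z)=\mathbb EF(z+\xi)+\mathcal O(\alpha\eta)$. Hence

$$V_\Delta(\mu,\alpha)\le V_{K_0}(\tilde\mu,\alpha)+C\alpha\eta.$$

Let $p=c_0/\sqrt\alpha$. Call a convex set $K_i$ *good* if, in every direction, the variance of $\tilde\mu(\cdot\mid K_i)$ is at least $p$ times the squared width of $K_i$.

Suppose this fails in a direction of width $b$. Let $K_{i+1}$ be the part of $K_i$ within $b/(4d)$ of the conditional mean in that direction. By Chebyshev's inequality, at most a fraction $16d^2p$ of the mass is lost. Each cross-section has volume at most $d\operatorname{vol}(K_i)/b$, as one sees by coning it to the two extreme points. So the volume at least halves.

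During the first $1/(32d^2p)$ steps the mass stays at least $1/2$, and therefore the volume stays at least $\eta^d/2$. The latter permits at most $1+2d\sqrt\alpha$ steps. For small $c_0$, we thus reach a good $K_i$ of mass at least $1/2$.

By John's theorem, $K_i$ is an affine image of a body lying between the centered balls of radii $1/d$ and $1$. The linear part of this map has norm at most $d$. In these coordinates, the conditional covariance is at least $4pI/d^2$. Lemma 2 with $q=1/2$ and Lemma 3 finish the proof. ∎

## Appendix 3: The Recursion Across Scales

From now on $d=1$. Let $\mu=\sum_{j=1}^{J+1}p_j\mu_j$ be a mixture of laws. Write $w_j=\alpha p_j$ and $W_j=w_1+\dots+w_j$, with $W_0=0$. We call $(\mu,\alpha)$ a *ladder* if there are scales $a_j>0$ such that:

- **(L1)** For $j\le J$, $\mu_j$ is supported on $[a_j,2a_j]$ and $a_j\ge\Lambda a_{j+1}$. The base $\mu_{J+1}$ is supported on $[0,a_{J+1}]$.
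- **(L2)** $w_ja_j$ is nonincreasing for $1\le j\le J+1$.
- **(L3)** Every $w_j\ge w_*$, and $\alpha/21\le W_J\le\alpha/11$.

**Lemma 4.** *There are absolute constants $\Lambda,w_*,\alpha_0,c_1>0$, with $\Lambda\ge64$ a power of two, such that every ladder with $\alpha\ge\alpha_0$ supported on $K=[0,b]\subseteq[0,1]$ satisfies*

$$V_K(\mu,\alpha)\le4\alpha^3e^{-c_1\alpha}/a_{J+1}.$$

*Proof.* We choose $\Lambda$ large, then $\varepsilon$ small, then $w_*$ large, and finally $\alpha_0$ large. The constants $c,C$ do not depend on $\varepsilon$ or $w_*$.

Put $\vartheta=2^{-\alpha/4}$. We may assume $a_{J+1}\ge\vartheta$, since otherwise the claim is trivial. Fix $f$ with $v=\inf_{\alpha K}F>0$. Then

$$F\ge v\text{ on }[0,\alpha a_1],\qquad|F|\le C\alpha,\qquad\int|F|\le C\alpha^2.$$

Set $a_0=2a_1$ and $n=\lfloor\alpha\rfloor$. For $0\le j\le J$, define

$$\mathcal E_j(x)=e^{-\varepsilon^3|x|/a_j},\qquad P_j=\mu^{*n}*\mathcal E_j,\qquad b_j=\int|F|P_j.$$

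We show that $b_j$ decays exponentially in $W_j$.

**Step 1: Separating the coarser levels.** For $1\le i\le J$, let $U_i=\sum_{l<i}p_l\mu_l$, and write $\mu=U_i+\pi_i\nu_i$ with $\nu_i$ a law. Let $\varphi_i$ and $\bar h_i$ be the moment generating function and the mean of $\nu_i$.

Put $s_i=a_i\sqrt{w_i}$. By (L1) and (L2), $s_i$ decreases and $\sum_{l=i}^{J+1}w_la_l^2\le2s_i^2$. Throughout, $\beta\in[\alpha/2,\alpha]$. For real $|\theta|\le\varepsilon/a_i$,

$$cs_i^2\le\beta(\log\varphi_i)''(\theta)\le Cs_i^2,\qquad1\le\varphi_i(\theta)^\beta e^{-\theta\beta\bar h_i}\le e^{C\theta^2s_i^2}.\tag{7}$$

Indeed, tilting changes densities by a bounded factor. The upper variance bound comes from the second moment, and the lower one from pairing level $i$ with the base. Integrating twice gives the second statement.

Put $\tau=1/(100a_{J+1})$. We have $|\varphi_i(\theta+\mathrm it)-1|<1/4$ for $|\theta|\le\varepsilon/a_i$ and $|t|\le\tau$, so principal powers are analytic there. For an entire function $m$, define

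$$I_{i,\beta}[m](x)=\frac1{2\pi}\int_{-\tau}^\tau m(\mathrm it)\varphi_i(\mathrm it)^\beta e^{-\mathrm itx}dt,\qquad I[m]=I_{1,\alpha}[m].$$

For a family of functions $g_\beta$, define the positive operator

$$\mathcal S_i[g_\beta]=\sum_{0\le k\le\alpha/2}\binom\alpha k\pi_i^{\alpha-k}\,U_i^{*k}*g_{\alpha-k}.$$

For $|t|\le\tau$, the Fourier transform of $U_i$ has modulus at most $|\pi_i\varphi_i(\mathrm it)|/8$. Also $|\binom\alpha k|\le2^{\alpha+1}$ for all $k$. In the binomial series for $\varphi(\mathrm it)^\alpha$, the terms with $k>\alpha/2$ therefore sum to $\mathcal O(2^{-\alpha/2})$. If $|m(\mathrm it)|\le1$, then uniformly in $x$,

$$I[m]=\mathcal S_i\big[I_{i,\beta}[m]\big]+\mathcal O(\vartheta).\tag{8}$$

The coefficients of $\mathcal S_i$ are within constant factors of those in the expansion of $(U_i+\pi_i\nu_i)^{*n}$. The terms $k>\alpha/2$ of that expansion have mass $\mathcal O(\vartheta)$. In particular, $\mathcal S_i[1]\le C$. For $i'\in\{i-1,i\}$, the function $Q=\mathcal S_i[\mathcal E_{i'}(\cdot-\beta\bar h_i)]$ satisfies

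$$Q\le Ce^{C\varepsilon^6w_i}P_{i'},\qquad P_{i'}\le Ce^{C\varepsilon^6w_i}Q+\mathcal O(\vartheta).\tag{9}$$

To see this, take $\beta=\alpha-k$, and let $Y+\beta\bar h_i$ have law $\nu_i^{*(n-k)}$. A shift by $Y$ changes $\mathcal E_{i'}$ by a factor of at most $e^{\varepsilon^3|Y|/a_i}$ in either direction. By Eq. (7), this factor has mean at most $Ce^{C\varepsilon^6w_i}$. This gives the second inequality, and Jensen's inequality gives the first.

**Step 2: A frequency that damps all levels up to $j$.** Fix $1\le j\le J$. Let

$$\psi_l(t)=\mathbb E[1-\cos t(Y_l-Y_{J+1})],$$

where the $Y_l\sim\mu_l$ are independent. Note that $Y_l-Y_{J+1}\in[a_l/2,2a_l]$. We claim that some $\omega\in[\delta/a_j,2\delta/a_j]$ has $\psi_l(\omega)\ge c$ for all $l\le j$.

For $l=j$, this holds on the whole interval. Now take any interval of length $\delta/a_{l+1}\ge8/a_l$. The mean of $\psi_l$ on it is at least $1/2$. Since $\psi_l$ is $2a_l$-Lipschitz, it is at least $1/4$ on a subinterval of length $\delta/a_l$. Nesting these intervals for $l=j-1,\dots,1$ proves the claim.

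Write $\gamma(t)=\big||t|-\omega\big|$. The function $\sqrt{\psi_l}$ is even and $\sqrt2a_l$-Lipschitz, so $\psi_l(\omega)\le2\psi_l(t)+4a_l^2\gamma(t)^2$. For $i\le j$, summing gives

$$\sum_{l=i}^jw_l\psi_l(t)+s_i^2\gamma(t)^2\ge c(W_j-W_{i-1}).$$

Let $|\theta|\le\varepsilon/a_i$, and let $h,h'$ be independent samples from the tilt of $\nu_i$. Then

$$1-\Big|\frac{\varphi_i(\theta+\mathrm it)}{\varphi_i(\theta)}\Big|^2=\mathbb E[1-\cos t(h-h')]\ge c\sum_{l=i}^jp_l\psi_l(t).$$

Combining the last two displays, and keeping half of the Gaussian factor for the integration, we obtain

$$\int_{-\tau}^\tau\Big|\frac{\varphi_i(\theta+\mathrm it)}{\varphi_i(\theta)}\Big|^\beta e^{-s_i^2\gamma(t)^2/2}dt\le\frac C{s_i}e^{-c(W_j-W_{i-1})}.\tag{10}$$

For $i\le j$, define the smoothed cutoff

$$X_i(\zeta)=\frac{s_i}{\sqrt{2\pi}}\int_{-\omega}^\omega e^{s_i^2(\zeta-\mathrm it')^2/2}dt'.$$

The same expression integrated over all of $\mathbb R$ equals one. The Gaussian tail bound therefore gives

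$$\big|X_i(\theta+\mathrm it)-\mathbf 1_{|t|\le\omega}\big|\le e^{s_i^2\theta^2/2-s_i^2\gamma(t)^2/2}.\tag{11}$$

Below we shift the contour of $I_{i,\beta}[X_l](x)$, with $l\le i$, to $\operatorname{Re}\zeta=\theta$. We always have $|\theta|\le\varepsilon/a_l$ and $\theta(x-\beta\bar h_i)\ge0$. For large $\Lambda$, we have $\omega\le\tau/2$ and $s_l^2\tau^2\ge\Lambda w_{J+1}/10^4\ge16\alpha$. By Eqs. (7) and (11), the integrand on the two connecting segments is at most $e^{-\alpha}$. Each shift thus costs $\mathcal O(\vartheta)$.

**Step 3: $F$ nearly annihilates $I[X_j]$.** Integrate by parts in Eq. (4), and use $|\frac d{dt}X_1(\mathrm it)|\le s_1e^{-s_1^2\gamma(t)^2/2}$ together with Eq. (10). This gives

$$\Big|\int F\,I[X_1]\Big|\le C\alpha\big(e^{-cW_j}+\vartheta\big).$$

For $2\le i\le j$, shift to $\theta=\pm\varepsilon^3/a_{i-1}$. The indicators in Eq. (11) cancel in $X_i-X_{i-1}$. Since $s_i\le s_{i-1}$, Eqs. (7) and (10) give

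$$\big|I_{i,\beta}[X_i-X_{i-1}](x)\big|\le\frac C{s_i}e^{C\varepsilon^6w_{i-1}-c(W_j-W_{i-1})}\mathcal E_{i-1}(x-\beta\bar h_i)+\mathcal O(\vartheta).$$

Apply Eqs. (8) and (9). The factor $e^{C\varepsilon^6w_i}$ is absorbed by decreasing $c$, because $w_i\le W_j-W_{i-1}$. Summing over $i$, with $s_j\le s_i\le\sqrt\alpha$ and $j\le\alpha$, we find an absolute constant $C_1$ such that

$$s_j\Big|\int F\,I[X_j]\Big|\le C\alpha^2e^{-cW_j}+C\sum_{i=1}^{j-1}e^{C_1\varepsilon^6w_i-c(W_j-W_i)}b_i+C\alpha^4\vartheta.\tag{12}$$

**Step 4: A multiple of $I[X_j]$ nearly dominates $P_j$.** Write $G=I_{j,\beta}[X_j]$, $w=w_j$ and $y=|x-\beta\bar h_j|/a_j$. For $0\le\lambda\le\varepsilon$, shifting to $\theta=\pm\lambda/a_j$ gives

$$|G(x)|\le Ca_j^{-1}e^{C\lambda^2w-\lambda y}+\mathcal O(\vartheta).\tag{13}$$

Let $c_0$ be a small absolute constant, and suppose $y\le c_0\varepsilon w$. By Eq. (7), the equation $\beta(\log\varphi_j)'(\theta)=x$ has a solution with $|\theta|\le Cy/(wa_j)\le\varepsilon/a_j$. At this point, $\varphi_j(\theta)^\beta e^{-\theta x}\ge e^{-Cy^2/w}$.

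Shift to this $\theta$, factor out $\varphi_j(\theta)^\beta e^{-\theta x}$, and split $X_j$ as in Eq. (11). By Eq. (6), applied to $\nu_j$ rescaled by $1/(2a_j)$, the indicator contributes at least $c/s_j$. By Eq. (10), the remainder contributes at most $Cs_j^{-1}e^{\varepsilon^2w/2-cw}$ in modulus. Since $w\ge w_*$,

$$G(x)\ge cs_j^{-1}e^{-Cy^2/w}-\mathcal O(\vartheta)\qquad\text{for }y\le c_0\varepsilon w.\tag{14}$$

Let $B=C_2s_je^{C_2\varepsilon^4w}$, with $C_2$ a large absolute constant. Up to errors $\mathcal O(B\vartheta)$, the following bounds hold.

- If $y\le\varepsilon^2w$, then $BG\ge1$ by Eq. (14).
- If $\varepsilon^2w<y\le c_0\varepsilon w$, then $BG\ge0$ by Eq. (14).
- If $y>c_0\varepsilon w$, take $\lambda$ in Eq. (13) to be a small constant multiple of $\varepsilon$, so that $C\lambda^2w\le\lambda y/2$. Then $B|G|\le C\sqrt w\,e^{C_2\varepsilon^4w-c\varepsilon y}\le e^{-\varepsilon^3y}$.

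For $y>\varepsilon^2w$ we have $e^{-\varepsilon^3y}\le e^{-\varepsilon^5w/2}\mathcal E_{j-1}(x-\beta\bar h_j)$, because $a_{j-1}\ge2a_j$. Thus, for all $x$,

$$\mathcal E_j(x-\beta\bar h_j)\le BG(x)+2e^{-\varepsilon^5w/2}\mathcal E_{j-1}(x-\beta\bar h_j)+\mathcal O(B\vartheta).\tag{15}$$

Taking $\lambda=\varepsilon^3$ in Eq. (13), and using $\sqrt w\le e^{\varepsilon^4w}$ and Eqs. (8) and (9), also gives

$$B\,|I[X_j]|\le Ce^{C\varepsilon^4w}P_j+\mathcal O(B\vartheta).\tag{16}$$

**Step 5: The region where $F$ may be negative.** Let $S\sim\mu^{*n}$. Since $\mathbb P(h\ge a_j)=W_j/\alpha$,

$$\int_{x<0}P_j\le\varepsilon^{-3}\,\mathbb Ee^{-\varepsilon^3S/a_j}\le\varepsilon^{-3}e^{-\varepsilon^3W_j/3}.$$

Since $h\le2a_1$ and $\mathbb Eh\le a_1/5$, we have $\mathbb Ee^{\varepsilon^3h/a_1}\le e^{2\varepsilon^3/5}$. Using $\mathcal E_j(x)\le e^{-\varepsilon^3x/a_1}$, we get

$$\int_{x>\alpha a_1}P_j\le\varepsilon^{-3}e^{-\varepsilon^3\alpha}\,\mathbb Ee^{\varepsilon^3S/a_1}\le\varepsilon^{-3}e^{-3\varepsilon^3\alpha/5}.$$

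As $|F|=F$ on $[0,\alpha a_1]$, Eq. (16) yields

$$B\int|F|\,I[X_j]\le B\int F\,I[X_j]+C\alpha\varepsilon^{-3}e^{C\varepsilon^4w_j-\varepsilon^3W_j/3}+C\alpha^2B\vartheta.\tag{17}$$

**Step 6: Closing the recursion.** Apply $\mathcal S_j$ to Eq. (15), multiply by $|F|$, and integrate. Then use Eqs. (8), (9), (17) and (12). With $\tilde b_i=e^{C_1\varepsilon^6w_i}b_i$ and $\tilde b_0=b_0\le C\alpha^2$, we obtain

$$\tilde b_j\le Ce^{C\varepsilon^4w_j}\Big(\frac{\alpha^2}{\varepsilon^3}e^{-\varepsilon^3W_j/3}+\sum_{i=1}^{j-1}e^{-c(W_j-W_i)}\tilde b_i\Big)+Ce^{C\varepsilon^6w_j-\varepsilon^5w_j/2}\,\tilde b_{j-1}.$$

All terms involving $\vartheta$ have been absorbed into the first term in parentheses.

We prove by induction that $\tilde b_j\le\alpha^3e^{-\varepsilon^5W_j/4}$. Divide the recursion by this target. For small $\varepsilon$, its three terms are at most

$$\frac C{\varepsilon^3\alpha},\qquad C\sum_{k\ge1}e^{-ckw_*/2},\qquad Ce^{-\varepsilon^5w_*/8}.$$

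Each is at most $1/3$ when $w_*$ and $\alpha_0$ are large, which completes the induction.

Finally, Markov's inequality gives $\mathbb P(S\le\alpha a_1/2)\ge1/2$. On this event, $[S,S+a_J]\subseteq[0,\alpha a_1]$. Hence $b_J\ge va_J/4$. Since $W_J\ge\alpha/21$, the lemma holds with $c_1=\varepsilon^5/84$. ∎

## Appendix 4: The Upper Bound in Theorem 1

By Lemma 1, it suffices to prove $V_{[0,1]}(\mu,\alpha)\le Ce^{-c\alpha}$ for every law $\mu$ and all large $\alpha$. Put $q=1/(12\Lambda)$, and choose $c_2>0$ with $8c_2w_*\le q/40$ and $c_2\le c_1q/6$.

Take a shortest closed interval of mass at least $q$, and let $a$ be its length. If $a\le e^{-c_2\alpha}$, apply Lemma 2 to the conditional law on this interval. The bound $V\le\beta a$ for that law finishes the proof.

Otherwise we extract a ladder. Every interval of length $a/2$ has mass below $q$. The points within distance $\Lambda a$ of the shortest interval therefore have mass at most $(4\Lambda+2)q\le1/2$. After reflecting and translating, the interval is $[0,a]$, and mass at least $1/4$ lies to the right of $\Lambda a$.

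Divide that region into shells $[2^ka,2^{k+1}a)$, where the $k$-th shell has scale $2^ka$. At most $2c_2\alpha$ shells have positive mass. Some residue class of $k$ modulo $\log_2\Lambda$ carries mass at least $1/(4\log_2\Lambda)\ge q$. Keep this class, and scale it down to total mass $q/10$. Scale the base $\mu|_{[0,a]}$ down to mass $q$, and assign it scale $a$.

Index the pieces by decreasing scale $a_j$, and let $m_j$ be their masses. We make two deletions.

1. Delete the shells with $m_j<4w_*/\alpha$. This removes mass at most $8c_2w_*\le q/40$.
2. Delete each remaining shell $j$ for which some later remaining piece $l$ has $m_la_l>m_ja_j$. Charge it to a later piece maximizing $m_la_l$, which is kept. Piece $l$ is charged at most $m_l\sum_{j<l}a_l/a_j\le m_l/(\Lambda-1)$. This removes mass at most $1.1q/(\Lambda-1)\le q/40$.

The surviving shells have total mass in $[q/20,q/10]$. Normalize them, together with the base, to a law $\mu_*$. Then $\mu\ge q\mu_*$.

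Take $\beta\ge q\alpha/3$ from Lemma 2. The weights of $(\mu_*,\beta)$ satisfy $w_j\ge\beta m_j/(1.1q)\ge w_*$, and the shells carry a fraction between $1/21$ and $1/11$ of the mass. Thus $(\mu_*,\beta)$ is a ladder. Lemmas 2 and 4 give

$$V_{[0,1]}(\mu,\alpha)\le4\alpha^3e^{-c_1q\alpha/3+c_2\alpha}+C\alpha(3/4)^{q\alpha/4}\le Ce^{-c\alpha}.\qquad∎$$

## Appendix 5: Lower Bounds and Local Federations

*Proof of the lower bounds in Theorem 1.* Any $f$ with $|f|\le1$ arises from the game $u(1,\cdot)=(1+f)/2$, $u(2,\cdot)=(1-f)/2$.

If $r\nmid N$, there is $k\le r$ such that $kM$ is at distance at least $1/3$ from the integers. Let exactly $k$ outsiders take action 1, and set $f=\operatorname{sign}(k/r-n_1/N)$. Then $\mathrm{Adv}=|kM-n_1|/N\ge1/(3N)$.

For the other bound, let all outsiders take one common, uniformly random action. With $\alpha=M-1$,

$$F(z)=\tfrac12\big[(\alpha-z)f(z+1)-zf(z)\big].$$

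The feasible values of $z$ split into chains $z_0,z_0+1,\dots,z_0+m$, where both $z_0$ and $\alpha-z_0-m$ lie in $[0,1)$. Different chains involve different arguments of $f$. At least one of the two end gaps is at least $\{M\}/2$. By exchanging the actions on that chain, assume it is $z_0$.

Put $\epsilon=\{M\}2^{-M-2}$ and $f(z_0+m+1)=0$. Solve $F(z)=\epsilon$ downward along the chain. This gives

$$z|f(z)|=2\epsilon\sum_{k=0}^{z_0+m-z}\ \prod_{l=1}^k\frac{\alpha-z-l+1}{z+l}\le2\epsilon\sum_k\binom{\lceil\alpha\rceil}k\le\frac{\{M\}}2.$$

Hence $|f|\le1$. By Eq. (3), the expected advantage is $\epsilon/M$ against every lottery. ∎

*Proof of Theorem 3.* Let $m=\lfloor M\rfloor$. By the minimax theorem, it suffices to answer a known lottery of the outsiders. Form $m-1$ disjoint blocks of $r$ participants, each drawing independently from that lottery. The other participants take a fixed action. The outsiders and all blocks then have the same expected mean payoff $x\le1$. The population mean is at least $xm/M$, so the advantage is at most $\{M\}/M$.

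Conversely, let $u(a,\mathbf n)=\mathbf 1\{n_a=r\}$, and let the outsiders take one common, uniformly random action. With probability at least $1-N/A$, no participant takes it, and every outsider receives one. The population mean never exceeds $m/M$. ∎

*Proof of Proposition 2.* Let $L=\lceil N^{2/3}\rceil$, and take the game with $f=(-1)^{\lfloor n_1/L\rfloor}$. The number of participants taking action 1 has some mean $x$ and variance at most $N/4$.

If $x\le(N-r)/2$, choose $k\in[r-2L,r]$ so that $k+x$ is within one of the midpoint of a block on which $f=1$. Otherwise, choose $k\in[0,2L]$ in the same way for a block on which $f=-1$. Let $k$ outsiders take action 1.

By Chebyshev's inequality, $n_1$ lies in the chosen block with probability $1-\mathcal O(N^{-1/3})$. Since $\mathrm{Adv}=(k/r-n_1/N)f$, in both cases

$$\mathbb E[\mathrm{Adv}]\ge\frac{N-r}{2N}-\mathcal O\Big(\frac Lr+N^{-1/3}\Big)=\frac12\Big(1-\frac1M\Big)-\mathcal O(MN^{-1/3}).\qquad∎$$
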